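# A Short Equilibrium Proof for Fiat-Denominated Loans Collateralized by Cryptocurrencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hubáček, Václavek, and Yeo designed protocols for borrowing fiat against Bitcoin with an honest arbiter. They showed that following their oracle-based protocol is a subgame perfect equilibrium if a failed deal costs each party more than the principal. We give a short proof of this theorem for arbitrary price distributions, based on conservation of value. The same proof covers their flat-rate protocol. For their oracle-free protocol, we prove the equilibrium claim when parties evaluate the future at the current price, and show that it can fail for martingale prices. We repair it for all martingale prices by changing one decision of the borrower, provided a failed deal costs at least the initial value of the penalty.

**Keywords:** Cryptocurrencies, Loans, Escrow, Subgame perfect equilibrium

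## 1 Introduction

A Bitcoin holder who needs cash can pledge coins instead of selling them. Doing so usually means handing the coins to a custodian. Hubáček, Václavek, and Yeo [6] lock them in a contract instead and give an honest arbiter a limited role. Their security guarantee is that neither borrower nor lender ever profits from deviating.

*The existing analysis.* There are three protocols in [6]: $\Pi_1$ for a flat exchange rate, $\Pi_2$ for fluctuating rates with a price oracle, and $\Pi_3$ without an oracle. Our main subject is the guarantee for $\Pi_2$ [6, Theorem 7]. Its proof separates four price events and propagates utility vectors through the game tree. For two of the events it invokes a second backward induction, the one for $\Pi_1$.

### 1.1 Our Proofs

The idea is that the two parties can share no more than the principal and the collateral. Once repayment begins, the lender secures the value of the principal however much is repaid. Hence the borrower cannot get more than the value of the collateral, which is exactly what full repayment delivers.

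This argument needs neither the borrower's payoff from defaulting nor separate game trees for rising and falling prices. It proves [6, Theorems 1 and 7] together and in full, as Theorems 1 and 3 below. The whole proof is Observation 2 and the four steps of Appendix B.

The claim for $\Pi_3$ [6, Theorem 13] needs care. It assumes that the expected terminal price equals the current price, and its proof evaluates continuation payoffs at the current price. We prove it under that evaluation rule in Theorem 4(a). If true expectations are taken over an arbitrary martingale, the claim is false (Remark 5). Theorem 4(b) gives a corrected equilibrium for that setting, assuming a failed deal costs at least the initial value of the penalty.

### 1.2 Related Work

The protocols, games, and honest strategies are from [6], and we know of no other proof of its theorems. Black et al. [3] and Castejon-Molina et al. [4] give other constructions of collateralized loans. Asgaonkar and Krishnamachari [1] and Schwartzbach [9] analyse escrow contracts by backward induction.

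Our tools are standard. Bounding one player's payoff by the other's guarantee is the classical argument for constant-sum games. Such guarantees appear in the study of payment channels as weak immunity, used by Rain et al. [8], and balance security, used by Avarikioti et al. [2]. Placing a continuation value between two exit payoffs is familiar from Kifer's game options [7].

### 1.3 Glossary

- **Release:** The lender opens the contract, returning the collateral to the borrower.
- **Split:** The borrower opens the contract, dividing the collateral among the two parties and the arbiter.
- **Forfeit:** Nobody opens the contract. Its contents go to the lender, and the borrower's payment is not refunded.
- **Holding:** The fiat value of what a party owns when the game ends.

## 2 Model

*Notation.* The principal is $1$. The collateral is $y$ BTC, where $yp_0=2$ at the initial price $p_0$. At price $p$ it is worth $v=yp$. Holdings are denoted $w_L$ and $w_B$, and the utilities are the net gains $w_L-1$ and $w_B-2$. Both parties maximize expected utility without discounting, and the arbiter is honest.

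*Loan setting.* Each game has three phases.

1. **Entry.** The lender decides whether to lend, and then the borrower whether to create a correct contract. If either declines, both get utility $-\delta$, where $\delta\ge0$.
2. **Term.** The price evolves, and the loan may end early.
3. **Settlement.** The price is now fixed. The borrower pays some $x\in[0,1]$ to the arbiter. The lender then either releases, receiving $x$, or withholds. If the lender withholds, the borrower chooses between a split and a forfeit.

The arbiter contributes no funds. Every outcome of a funded loan therefore satisfies, at the price at which it ends,

$$w_L+w_B\le 1+v. \tag{1}$$

*Solution concept.* We use subgame perfect equilibrium (SPE). The games have finitely many stages, so it suffices to rule out deviations at a single decision (Appendix A).

## 3 Basic Protocol for Flat Exchange Rates

### 3.1 Protocol Details

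In $\Pi_1$ we have $v=2$ throughout, and the loan always reaches settlement. Fix a penalty $0<\epsilon<1$. A split pays $1-\epsilon$ to each party and $2\epsilon$ to the arbiter. If $x=1$, the arbiter then sends the borrower the payment and $\epsilon$. If $x<1$, it sends the lender $\epsilon$. It keeps the remainder.

### 3.2 Protocol Security

*Honest strategy.* In the profile $\sigma$, both parties enter and the borrower pays $x=1$. The lender releases exactly when $x=1$, and the borrower splits whenever the lender withholds. This is the profile of [6] with its off-path moves written out. Let $\Gamma_j$ be the game induced by $\Pi_j$. The next theorem is proved in Appendix B.

**Theorem 1** ([6, Theorem 1])**.** *For every $\delta\ge0$, the profile $\sigma$ is an SPE of $\Gamma_1$.*

## 4 Protocols for Fluctuating Exchange Rates

### 4.1 Using a Price Oracle

#### 4.1.1 Protocol Details

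In $\Pi_2$ the contract queries the price finitely often, the last time at maturity. Neither party moves during the term. The term ends at the first query where $v<1$, or the price reaches a fixed threshold $\tau>p_0$, or the loan matures.

If $v<1$, the loan is liquidated: the lender takes the collateral and the borrower keeps the principal. Otherwise it is settled as in $\Pi_1$, with these changes.

- The contract holds $c=\min(v,2)$. The excess $v-c$ lies in a temporary account and goes to the borrower exactly when $x=1$.
- A split pays $1-e$ to the lender, $c-1-e$ to the borrower, and $2e$ to the arbiter, who uses $e$ in place of $\epsilon$. If $c<2$, the arbiter also forwards a partial payment to the lender.

The penalty $e$ is called $\epsilon$ in [6] when $c=2$, and $\epsilon'$ when $c<2$. We need only $0\le e\le c-1$, which also accommodates the boundary case $v=1$. Note that $\Pi_1$ is $\Pi_2$ at a constant price.

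#### 4.1.2 Protocol Security

We use two properties of a split.

**Observation 2.** *In every settlement of $\Pi_2$:*

*(a) a split gives the borrower at least as much as a forfeit;*

*(b) a split gives the lender at most $1$ if $x=1$, and at least $1$ if $x<1$.*

*Proof.* The borrower's share in a split is nonnegative, and the temporary account is paid out in the same way after either ending. This gives (a). The lender's share is $1-e$, and the arbiter adds nothing if $x=1$ and at least $e$ if $x<1$. This gives (b). ∎

The main theorem, proved in Appendix B, is stated in [6] for $\delta>1$.

**Theorem 3** ([6, Theorem 7])**.** *For every $\delta\ge1$ and every distribution of the queried prices, $\sigma$ is an SPE of $\Gamma_2$.*

### 4.2 Dispensing with the Oracle

#### 4.2.1 Protocol Details

In $\Pi_3$ the penalty is $\epsilon$ BTC. Put $\eta=\epsilon p_0$ and assume $0<\eta<1$. At price $p$, write

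$$z=p/p_0,\qquad m=(1-\eta)z.$$

Thus $v=2z$, and $m$ is the value of $y/2-\epsilon$ BTC. The two price thresholds are $\rho_L=p_0/(1+\eta)$ and $\rho_B=p_0/(1-\eta)$.

The term consists of rounds $1,\dots,T$. In round $i$ both parties see the price $p_i$ and simultaneously decide whether to *exit*. An exit ends the game. The borrower keeps the principal, and the contract pays $m$ to each party and $2\eta z$ to the arbiter.

- A lender exiting at $p\le\rho_L$ receives a further $2\eta z$ from the arbiter.
- A borrower exiting at $p\ge\rho_B$ receives a further $\eta z$.
- A party exiting at any other price receives nothing from the arbiter. If it exits alone, the other party receives $\eta z$.

If nobody exits, settlement takes place at price $p_T$. As in the analysis in [6], a split there yields

$$(w_L,w_B)=\begin{cases}(m,\ 1+z)&\text{if }x=1,\\ (z+x,\ 1+m-x)&\text{if }x<1.\end{cases} \tag{2}$$

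#### 4.2.2 Protocol Security

*Movement of exchange rates.* The assumption $\mathbb E[p_T]=p_i$ of [6] can be used in two ways. Under *static expectations*, each decision is evaluated as though the price will stay at its current value. Under *martingale prices*, parties take true expectations, and the conditional mean of $p_T$ after every history is the current price.

*Strategy profiles.* Let $\sigma_3$ be the following profile, which is that of [6] completed off the path.

- Both parties enter.
- The lender exits exactly when $p\le\rho_L$. The borrower never exits.
- At settlement the borrower pays $1$ if $p>\rho_L$, and $0$ otherwise.
- The lender releases exactly when $x=1$ and $p<\rho_B$. Whenever the lender withholds, the borrower splits.

The profile $\sigma_3^*$ differs in one respect: at prices $p\ge\rho_B$, the borrower exits if that is strictly better than continuing under $\sigma_3^*$. This defines $\sigma_3^*$ backwards from round $T$. The next theorem is proved in Appendix C.

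**Theorem 4.** *Let $0<\epsilon p_0<1$.*

*(a) Under static expectations, $\sigma_3$ is an SPE of $\Gamma_3$ for every $\delta\ge0$.*

*(b) Under martingale prices with $\delta\ge\epsilon p_0$, the profile $\sigma_3^*$ is an SPE of $\Gamma_3$. If, in addition, the price always stays below $\rho_B$, then $\sigma_3^*=\sigma_3$.*

The hypotheses in [6] are $\epsilon p_0<1/2$ and $\delta>2(\rho_Ly/2-1)$. The latter bound is negative, so every cost $\delta\ge0$ meets it.

**Remark 5.** Under martingale prices, $\sigma_3$ can fail to be an SPE for every $\delta$. Take $p_0=1$, $\epsilon=1/4$, and $T=2$, so that $\rho_L=4/5$ and $\rho_B=4/3$. Let $p_1$ be $0.5$ or $1.5$ with equal probability. From $0.5$ the price does not move. From $1.5$ it moves to $0.9$ or $2.1$ with equal probability.

At $p_1=1.5$, exiting gives the borrower a holding of $2.5$. Following $\sigma_3$ gives $1.8$ through a release or $3.1$ through a split, with mean only $2.45$.

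## 5 Discussion and Extensions

*Comparison of the proofs.* We still reason from the last move backwards, as in [6]. The saving is that one bound, $w_L\ge1$, takes the place of the utility vectors of the reduced subgames in all price regimes. For $\Pi_3$, two lower bounds and (1) take the place of three lemmas about different price events.

*Other payout rules.* The proof of Theorem 3 uses the split only through (1) and Observation 2. It therefore applies to any split rule with those properties.

*The cost of a failed deal.* The bound $\delta\ge1$ is the best one valid for all price distributions. If $\delta<1$ and the first query surely returns $v<1-\delta$, then lending has utility $v-1<-\delta$.

## 6 Conclusion

With an honest arbiter, protecting the lender's principal at settlement is enough to make repayment optimal in $\Pi_1$ and $\Pi_2$. In $\Pi_3$ with martingale prices, similar accounting determines optimal play in a funded loan at every decision but one. The exception is the borrower's exit at a high price, which depends on the price distribution.

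## A Game Theoretic Concepts

A profile is an SPE if no party can gain by changing its own strategy in any subgame. With finitely many stages and observed past moves, it is enough that nobody gains by changing one action and then returning to the profile [5, Section 4.2]. Indeed, given any deviation, restore the prescribed actions one stage at a time, starting from the last. No step lowers the deviator's expected utility. Our utilities are bounded below, so these expectations are defined.

## B Proof of Theorems 1 and 3

We check each decision in $\Gamma_2$, assuming that $\sigma$ is followed afterwards.

1. **Splitting.** This is optimal by Observation 2(a).
2. **Releasing.** A release gives the lender $x$, while withholding leads to a split. By Observation 2(b), it is optimal to release when $x=1$ and to withhold when $x<1$. In both cases $w_L\ge1$.
3. **Repaying.** By step 2 and (1), every payment leaves $w_B\le v$. Paying $x=1$ attains $v$, so it is optimal.
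4. **Entering.** On every price path the lender holds at least $0$. The borrower holds at least $1$, namely the principal after a liquidation or $v\ge1$ after a settlement. Both utilities are thus at least $-1\ge-\delta$.

This proves Theorem 3. At a constant price, entering gives both parties utility $0$, so step 4 needs only $\delta\ge0$. This proves Theorem 1. ∎

*A note on scoring.* In [6] the borrower's utility after a liquidation is taken to be $1-v$ rather than $-1$. That value is larger, so the proof holds for it too.

## C Security Analysis of $\Pi_3$

**Lemma 6.** *At every price, the settlement moves of $\sigma_3$ form an SPE of the settlement and yield*

$$w_L\ge m,\qquad w_B\ge1+m. \tag{3}$$

*Proof.* A forfeit leaves the borrower $1-x$, so splitting is optimal by (2). If $x<1$, the lender prefers $z+x$ to $x$ and withholds. If $x=1$, the lender takes the larger of $1$ and $m$, and $m<1$ exactly when $p<\rho_B$. In all cases $w_L\ge m$.

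The best underpayment is $x=0$, which gives the borrower $1+m$. If $p\ge\rho_B$, repaying gives $1+z>1+m$. If $p<\rho_B$, repaying gives $2z$, which exceeds $1+m$ exactly when $p>\rho_L$. So the prescribed payment is optimal and gives at least $1+m$. ∎

*A note on scoring.* In [6] the borrower's utility from a forfeit after full repayment is taken to be $-2z$ rather than the net gain $-2$. A split, with utility $z-1$, beats this value too throughout the range $p>\rho_L$ in which [6] analyses settlement.

**Proof of Theorem 4.** We begin with (b). Lemma 6 handles settlement. Every exit also satisfies (3), so (3) holds wherever play under $\sigma_3^*$ ends.

Fix a round, and let $z$ and $m$ refer to its price $p$. Let $W_L,W_B$ be the expected holdings if nobody exits now and $\sigma_3^*$ is followed afterwards. The game ends by round $T$, so by optional stopping the price at which it ends has conditional mean $p$. The bounds (1) and (3) are affine in the price, and taking expectations gives

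$$W_B\ge1+m,\qquad m\le W_L\le 1+2z-W_B\le(1+\eta)z.$$

- **Case $p\le\rho_L$.** Exiting gives the lender $(1+\eta)z\ge W_L$. Given that exit, the borrower holds $1+m$ after either action.
- **Case $p>\rho_L$.** Exiting gives the lender $m$, while staying gives at least $m$ whether or not the borrower exits. Below $\rho_B$, exiting gives the borrower $1+m\le W_B$. At or above $\rho_B$, the borrower's choice is optimal by the definition of $\sigma_3^*$.

At entry $z=1$, so the same lower bounds give both parties expected utility at least $-\eta\ge-\delta$. Hence $\sigma_3^*$ is an SPE. It can differ from $\sigma_3$ only at prices $p\ge\rho_B$, which completes (b).

For (a), consider any decision after entry and freeze the price at its current value. A constant price is a martingale, and the checks above for decisions after entry used neither $\delta$ nor the earlier prices. At a frozen price $p\ge\rho_B$, exiting and continuing both give the borrower $1+z$. So $\sigma_3^*=\sigma_3$, and the prescribed action is optimal.

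Finally, at entry the frozen price $p_0$ lies strictly between $\rho_L$ and $\rho_B$. The loan is then repaid and released, and both utilities equal $0\ge-\delta$. ∎
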